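# A probability-one homotopy method for semismooth equations of order at least one half

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for a semismooth equation $H(z)=0$ are usually globalized by assuming that certain Jacobians are nonsingular on a whole level set. We show that, once one variable is added, the corresponding rank condition holds with probability one. Let $H:\mathbb R^n\to\mathbb R^n$ be $p$-order semismooth with $p\ge1/2$. Then, for almost every $a$ with $H(a)\ne0$, all generalized Jacobians of $\lambda H(z)+(1-\lambda)(z-a)$ have full rank at every zero with $0\le\lambda<1$, and these zeros form Lipschitz curves. This extends the theorem of Chow, Mallet-Paret and Yorke to a class that contains all strongly semismooth maps and all $C^{1,1/2}$ maps. For $n\ge2$ the statement fails for every $p<1/2$. If $z-a$ is also multiplied by a random matrix, then $p>1/3$ suffices, whereas for $p<1/3$ an open set of smooth start maps can fail. Under a Leray–Schauder boundary condition, these results give a method that uses no smoothing and drives the residual to zero with probability one. It converges with order $1+p$ if the generalized Jacobians at an accumulation point are nonsingular.

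*Keywords:* Semismooth equation; Probability-one homotopy; Sard's theorem; Trust region method

## 1. Introduction

Semismooth functions go back to Mifflin [15] and Qi and Sun [16]. For a locally Lipschitz map $H:\mathbb R^m\to\mathbb R^n$, let $\partial_CH(z)$ be the set of matrices whose $i$th row lies in the Clarke subdifferential $\partial H_i(z)$. This set is compact and convex, and it contains Clarke's generalized Jacobian $\partial H(z)$. The map $\partial_CH$ is locally bounded and has closed graph [11].

We call $H$ *semismooth* if it is directionally differentiable and, at every $z$,

$$\sup_{V\in\partial_CH(z+h)}\|Vh-H'(z;h)\|=o(\|h\|). \tag{1.1}$$

Using $\partial H$ in place of $\partial_CH$ gives the same class. Integrating along rays, we get

$$\|H(z+h)-H(z)-H'(z;h)\|=o(\|h\|). \tag{1.2}$$

If (1.1), and hence (1.2), holds with $O(\|h\|^{1+p})$ on the right, where $0<p\le1$, then $H$ is *$p$-order semismooth*. The constants may depend on $z$ in an arbitrary way. The case $p=1$ is called strong semismoothness. We study the equation

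$$H(z)=0,\qquad H:\mathbb R^n\to\mathbb R^n. \tag{1.3}$$

Tong, Li and Qi [20] solve (1.3) by applying trust region steps and a line search to a smoothing function of $H$. One motive for the trust region is that the subproblem is solvable when the Jacobian is singular. Nevertheless, their global convergence theorem, like that of [9], assumes that every smoothing Jacobian is nonsingular on a level set. Without such a hypothesis, a descent method can stop at a stationary point that is not a solution.

For smooth equations there is a classical remedy. Given a point $a$ and a nonsingular matrix $B$, usually $B=I$, put

$$\rho(\lambda,z)=\lambda H(z)+(1-\lambda)B(z-a). \tag{1.4}$$

Chow, Mallet-Paret and Yorke [10] proved that if $H$ is $C^2$, then for almost every $a$ the Jacobian of $\rho$ has full rank at all zeros with $0\le\lambda<1$. One can therefore follow a curve of zeros from $(0,a)$. Hirsch and Smale [13] obtained related results for the global Newton method. These proofs rest on Sard's theorem for maps $\mathbb R^{n+1}\to\mathbb R^n$. That theorem remains true in the class $C^{1,1}$ [6], but is false in $C^{1,p}$ for every $p<1$; see [1,21].

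Nonsmooth equations have been treated in two ways. The first is to smooth $H$ and apply the classical theory to the approximation [7,18]. The second is to use additional structure: there are homotopy or Sard theorems for piecewise smooth maps [2], for certain continuous selections of smooth maps [5], and for stratifiable or tame maps [8,14]. A semismooth map need not have any such structure.

In this paper, we determine the order of semismoothness that the probability-one theorem requires.

- For fixed $B$, the theorem holds when $p\ge1/2$ (Theorem 3.1). For $B=I$ and $n\ge2$, it fails for every $p<1/2$ (Theorem 6.1).
- If $B$ is random as well, it holds when $p>1/3$. For $p<1/3$ and $n\ge2$, it can fail for all start maps in a $C^2$-open set.

To our knowledge, these thresholds are new even for continuously differentiable maps. The exponent $1/2$ also occurs in [1], where it excludes branching of almost every level set but does not exclude singular points. As a by-product, we obtain Sard's theorem for strongly semismooth maps $\mathbb R^{n+1}\to\mathbb R^n$ (Theorem 3.2).

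The proof has two parts. First, the kinks of a semismooth map lie on countably many Lipschitz hypersurfaces, and almost every curve crosses these transversally. Second, at a singular zero away from the kinks, $\lambda$ is tied to an eigenvalue of $B^{-1}\nabla H(z)$. This allows us to go below the smoothness needed in Sard's theorem.

Section 2 describes the algorithm, and Section 3 proves the probability-one theorem. Sections 4 and 5 establish global and superlinear convergence. Section 6 contains the counterexamples.

Norms are Euclidean, $\nabla H$ is the Jacobian, and $|E|$ is the outer Lebesgue measure of a set $E$.

## 2. Algorithm

For $w=(\lambda,z)$, let

$$\mathcal J(w)=\{[\,H(z)-B(z-a),\ \lambda V+(1-\lambda)B\,]:V\in\partial_CH(z)\}.$$

This compact convex set of $n\times(n+1)$ matrices contains $\partial\rho(w)$. If $J$ has rank $n$, let $\tau(J)$ be the unit vector with

$$J\tau(J)=0,\qquad \det B\cdot\det\begin{bmatrix}\tau(J)^{\mathrm T}\\ J\end{bmatrix}>0 .$$

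The method takes Newton steps while they reduce the residual. When a Newton step fails, it follows the zeros of $\rho$.

**Algorithm 2.1**

*Step 0:* Choose a bounded open set $\Omega$, a point $a\in\Omega$, a nonsingular $B$ and $\alpha\in(0,1)$. Put $z_0=a$, $\Delta=1$ and $k=0$.

*Step 1:* If $H(z_k)=0$, stop. Pick $V_k\in\partial_CH(z_k)$. If $V_k$ is nonsingular and $z=z_k-V_k^{-1}H(z_k)$ satisfies

$$z\in\Omega,\qquad \|H(z)\|\le\alpha\|H(z_k)\|, \tag{2.1}$$

go to Step 5.

*Step 2:* Put $w_0=(0,a)$ and $i=0$.

*Step 3:* Pick $J_i\in\mathcal J(w_i)$. If $\operatorname{rank}J_i<n$ or $i>\Delta^{-2}$, halve $\Delta$ and go to Step 2. Otherwise let $d_i$ solve

$$\min\{\|\rho(w_i)+J_id\|:\|d\|\le\Delta^{3/2}\},$$

and put

$$w_{i+1}=w_i+\Delta\,\tau(J_i)+d_i. \tag{2.2}$$

*Step 4:* Write $w_{i+1}=(\lambda,z)$. If $z$ does not satisfy (2.1), increase $i$ by one and go to Step 3.

*Step 5:* Put $z_{k+1}=z$, increase $k$ by one and go to Step 1.

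The analysis uses a property somewhat stronger than full rank.

**Definition 2.1.** A zero $w$ of $\rho$ is *regular* if there is an $n$-dimensional subspace $L\subset\mathbb R^{n+1}$ on which all $J\in\mathcal J(w)$ coincide and are injective. The pair $(B,a)$ is *regular* if all zeros with $0\le\lambda<1$ are regular.

When $\partial_CH(z)$ is a singleton, regularity just means full rank. Put $t=\lambda/(1-\lambda)$. The zeros with $0\le\lambda<1$ are the solutions of

$$Bz+tH(z)=Ba,\qquad t\ge0. \tag{2.3}$$

At such a zero, the elements of $\mathcal J(w)$ are the matrices

$$[\,H(z),\ B+tV\,],\qquad V\in\partial_CH(z), \tag{2.4}$$

multiplied on the right by $\operatorname{diag}((1-\lambda)^{-1},(1-\lambda)I)$. Regularity can therefore be tested on (2.4). Note also that if $H(a)\neq0$, then $H(z)\ne0$ at every solution of (2.3).

## 3. Regularity with probability one

We begin with a chain rule. Results of this kind are known (see, e.g., [17]), and we include a short proof.

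**Lemma 3.1.** *Let $H:\mathbb R^m\to\mathbb R^n$ be semismooth and let $\gamma$ be a Lipschitz curve in $\mathbb R^m$. Then, for almost every $s$,*

$$V\gamma'(s)=(H\circ\gamma)'(s)\quad\text{for all }V\in\partial_CH(\gamma(s)).$$

**Proof.** Put $u=H\circ\gamma$ and fix $\varepsilon>0$. Let $D$ be the set of $s$ at which $\gamma'$ and $u'$ exist and $\|V_s\gamma'(s)-u'(s)\|>\varepsilon$ for some $V_s\in\partial_CH(\gamma(s))$.

Suppose that $s,s_k\in D$, $s_k\ne s$, and $(s_k,\gamma'(s_k),u'(s_k))\to(s,\gamma'(s),u'(s))$. By (1.1) and (1.2),

$$V_{s_k}(\gamma(s_k)-\gamma(s))=u(s_k)-u(s)+o(|s_k-s|).$$

Dividing by $s_k-s$ gives $V_{s_k}\gamma'(s)-u'(s)\to0$. Hence $V_{s_k}\gamma'(s_k)-u'(s_k)\to0$, a contradiction. So the triples $(s,\gamma'(s),u'(s))$ with $s\in D$ form a discrete set, and $D$ is countable. □

Let $S$ be the set of points at which $\partial_CH$ is not a singleton. The next lemma is an analogue of Zajíček's theorem on monotone operators [22]. Formula (3.1) plays the part of the projection formula of [8].

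**Lemma 3.2.** *Let $H:\mathbb R^m\to\mathbb R^n$ be semismooth. Then $S$ is covered by the images of countably many Lipschitz maps $\psi:\mathbb R^{m-1}\to\mathbb R^m$. For each of them and almost every $y$, both $\psi$ and $H\circ\psi$ are differentiable at $y$, and*

$$V\nabla\psi(y)=\nabla(H\circ\psi)(y)\quad\text{for all }V\in\partial_CH(\psi(y)). \tag{3.1}$$

**Proof.** For $z\in S$, choose a nonzero difference $D(z)$ of two elements of $\partial_CH(z)$. By (1.1), $D(z')(z'-z)=o(\|z'-z\|)$ as $z'\to z$ in $S$.

For a rational matrix $D_0\neq0$ and an integer $j\ge1$, consider the points $z\in S$ such that $\|D(z)-D_0\|\le\frac14\|D_0\|$ and

$$\|D(z')(z'-z)\|\le\tfrac14\|D_0\|\,\|z'-z\|\quad\text{whenever }z'\in S,\ \|z'-z\|\le1/j.$$

These sets cover $S$. Split each of them into countably many pieces of diameter at most $1/j$. Two points of one piece satisfy $\|D_0(z'-z)\|\le\frac12\|D_0\|\|z'-z\|$.

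Let $e$ be a unit right singular vector for the largest singular value of $D_0$. Then $|e^{\mathrm T}(z'-z)|\le\frac12\|z'-z\|$ on the piece. So the projection of the piece into $e^\perp$ has a Lipschitz inverse, which extends to a Lipschitz map $\psi$ on $e^\perp$.

Formula (3.1) follows from Rademacher's theorem, Lemma 3.1 on coordinate lines, and Fubini's theorem. The exceptional set is measurable because $\partial_CH$ has closed graph. □

**Lemma 3.3.** *Let $H:\mathbb R^n\to\mathbb R^n$ be semismooth and let $B$ be nonsingular. For almost every $a$, all zeros $(\lambda,z)$ of $\rho$ with $0\le\lambda<1$ and $z\in S$ are regular.*

**Proof.** Take one of the maps $\psi$ and put $\Phi(t,y)=B\psi(y)+tH(\psi(y))$. This is a locally Lipschitz map $\mathbb R^n\to\mathbb R^n$. By the area formula, for almost every $a$, each solution of $\Phi(t,y)=Ba$ satisfies (3.1) and has $\nabla\Phi(t,y)$ nonsingular. At such a solution, with $z=\psi(y)$,

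$$[\,H(z),\ B+tV\,]\operatorname{diag}(1,\nabla\psi(y))=\nabla\Phi(t,y)\quad\text{for all }V\in\partial_CH(z).$$

So the range of $\operatorname{diag}(1,\nabla\psi(y))$ has dimension $n$, and the matrices (2.4) coincide and are injective on it. □

We turn to the points outside $S$. Let $E_j$ be the set of $z$ with $\|z\|\le j$ for which there is a matrix $A(z)$, with $\|A(z)\|\le j$, such that

$$\|H(z+h)-H(z)-A(z)h\|\le j\|h\|^{1+p}\quad\text{for }\|h\|\le1. \tag{3.2}$$

The set $E_j$ is compact, and $A=\nabla H$ on it. If $H$ is $p$-order semismooth, then every $z\notin S$ lies in some $E_j$, and $\partial_CH(z)=\{A(z)\}$.

For nearby $z,z'\in E_j$ and $\|h\|=\|z'-z\|$, expand $H(z'+h)-H(z')$ once about $z$ and once about $z'$. Comparing the results gives

$$\|A(z')-A(z)\|\le C_j\|z'-z\|^p\quad\text{on }E_j. \tag{3.3}$$

Eigenvalues are not Lipschitz functions of a matrix, but they become so after a countable decomposition.

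**Lemma 3.4.** *There are countably many compact sets $K$ of pairs $(A,u)\in\mathbb R^{n\times n}\times(\mathbb R^n\setminus\{0\})$, each carrying Lipschitz functions $t_K$ and $v_K$, with the following properties.*

(a) *On $K$ we have $\|v_K\|=1$, $v_K^{\mathrm T}u=0$ and $v_K^{\mathrm T}(I+t_KA)=0$.*

(b) *If $u\ne0$ and $\operatorname{rank}[u,I+tA]<n$, then $(A,u)\in K$ and $t=t_K(A,u)$ for some $K$.*

**Proof.** For a triple $(A,u,t)$ as in (b), $t$ is a root of the nonzero polynomial $s\mapsto\det(I+sA)$. Group the triples by the multiplicity $k$ of this root and by the rank $r$ of $[u,I+tA]$.

Fix $(A_0,u_0,t_0)$ in one group. Then $t_0$ is a simple root of $\partial_t^{k-1}\det(I+tA_0)$. By the implicit function theorem, there is a smooth function $t_K(A)$ such that all nearby triples of the group satisfy $t=t_K(A)$.

Let $K$ consist of the pairs in a small closed ball about $(A_0,u_0)$ for which $[u,I+t_K(A)A]$ has rank at most $r$. Choose $r$ columns of this matrix that are independent at the centre. They stay independent on the ball, so on $K$ they span the range.

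Take a unit vector orthogonal to these columns at the centre. Project it onto the orthogonal complement of the same columns at $(A,u)$, and normalize. This defines a smooth $v_K$ satisfying (a). Countably many of these neighbourhoods cover each group, which gives (b). □

The following lemma is the main step.

**Lemma 3.5.** *Let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and define $E_j$ with $p=1/2$. Then the set*

$$\{z+tH(z):\ z\in E_j,\ t\in\mathbb R,\ H(z)\ne0,\ \operatorname{rank}[H(z),I+tA(z)]<n\}$$

*has measure zero.*

**Proof.** The set is empty for $n=1$, so let $n\ge2$. Fix $K$ from Lemma 3.4, and let $E$ be the compact set of $z\in E_j$ with $(A(z),H(z))\in K$. By (3.3), there are $\frac12$-Hölder functions $t(z)$ and $v(z)$ on $E$ with $\|v\|=1$ and

$$v(z)^{\mathrm T}H(z)=0,\qquad v(z)^{\mathrm T}(I+t(z)A(z))=0. \tag{3.4}$$

Put $\Psi(z)=z+t(z)H(z)$. It suffices to prove that $|\Psi(E)|=0$. The constants below do not depend on $z_0$ or $\delta$.

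*Rescaling.* Fix $z_0\in E$, and let the subscript $0$ denote values at $z_0$. Put $e=H_0/\|H_0\|$, and let $P$ be the orthogonal projector onto $\{e,v_0\}^\perp$. Define

$$N=I+t_0A_0,\qquad U=PN,\qquad\theta=v_0^{\mathrm T}A_0.$$

For $z=z_0+\delta h\in E$, with $\|h\|\le1$ and $\delta\le1/2$, put

$$T_\delta(h)=\frac{t(z)-t_0}{\delta^{1/2}},\qquad \omega_\delta(h)=\frac{v(z)-v_0}{\delta^{1/2}},$$

$$f_\delta(h)=\frac{v_0^{\mathrm T}\big(z-z_0+t_0(H(z)-H_0)\big)}{\delta^{3/2}},\qquad g_\delta(h)=\frac{v_0^{\mathrm T}(I+t_0A(z))}{\delta^{1/2}}.$$

Since $v_0^{\mathrm T}N=0$, it follows from (3.2) and (3.3) that these four functions are uniformly bounded and uniformly $\frac12$-Hölder, and that

$$|f_\delta(h')-f_\delta(h)-g_\delta(h)(h'-h)|\le C\|h'-h\|^{3/2}. \tag{3.5}$$

The first equation in (3.4) gives $\omega_\delta^{\mathrm T}H_0=\delta^{-1/2}v(z)^{\mathrm T}(H_0-H(z))=O(\delta^{1/2})$. Hence $\omega_\delta^{\mathrm T}N=\omega_\delta^{\mathrm T}U+O(\delta^{1/2})$. Dividing the second equation in (3.4) by $\delta^{1/2}$, we now obtain

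$$g_\delta=-T_\delta\,\theta-\omega_\delta^{\mathrm T}U+O(\delta^{1/2}). \tag{3.6}$$

The difference $\Psi(z)-\Psi_0=z-z_0+t_0(H(z)-H_0)+(t(z)-t_0)H(z)$ has the components

$$\begin{aligned}
e^{\mathrm T}(\Psi(z)-\Psi_0)&=\delta^{1/2}\|H_0\|\,\big(T_\delta(h)+O(\delta^{1/2})\big),\\
P(\Psi(z)-\Psi_0)&=\delta\,\big(Uh+O(\delta^{1/2})\big),\\
v_0^{\mathrm T}(\Psi(z)-\Psi_0)&=\delta^{3/2}\big(f_\delta(h)+T_\delta(h)\,\theta h+O(\delta^{1/2})\big).
\end{aligned} \tag{3.7}$$

Let $E(z_0,\delta)$ be the part of $E$ within distance $\delta$ of $z_0$. Since $\delta^{1/2}\delta^{n-2}\delta^{3/2}=\delta^n$, we get

$$|\Psi(E(z_0,\delta))|\le C\delta^n. \tag{3.8}$$

*Density points.* We claim that at every Lebesgue density point $z_0$ of $E$,

$$|\Psi(E(z_0,\delta))|=o(\delta^n). \tag{3.9}$$

Take any sequence $\delta\to0$. The domains of the four functions converge to the closed unit ball $\mathbb B$ in the Hausdorff distance. Extend the functions to $\mathbb B$ with uniform Hölder bounds, and pass to a subsequence along which they converge uniformly to $T,\omega,f,g$. By (3.5) and (3.6), $f$ is $C^1$ on $\mathbb B$, with derivative

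$$g=-T\theta-\omega^{\mathrm T}U. \tag{3.10}$$

By (3.7), the rescaled images eventually lie in any given neighbourhood of the compact set

$$Y=\{(T(h),\ Uh,\ f(h)+T(h)\,\theta h):h\in\mathbb B\}.$$

So (3.9) will follow if $|Y|=0$.

Fix the first two components $(\sigma,u)$ of a point of $Y$, and consider the convex set $\mathbb B_u=\{h\in\mathbb B:Uh=u\}$. By (3.10), $df=-T\,d(\theta h)$ along every segment in $\mathbb B_u$. Therefore $f(h)=\varphi(\theta h)$ on $\mathbb B_u$, for a function $\varphi$ on the interval $\theta(\mathbb B_u)$.

If this interval is a point, the third component has only one possible value. Otherwise, restriction to a segment that $\theta$ maps onto the interval shows that $\varphi$ is $C^1$. Differentiation along a segment issuing from any $h\in\mathbb B_u$ then gives $\varphi'(\theta h)=-T(h)$. Thus, when $T(h)=\sigma$, the third component is a critical value of $s\mapsto\varphi(s)+\sigma s$.

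The critical values of a $C^1$ function of one variable form a null set. By Fubini's theorem, $|Y|=0$, and (3.9) is proved.

*Conclusion.* By (3.8), $\Psi$ maps null subsets of $E$ to null sets. Given $\varepsilon>0$, Vitali's covering theorem and (3.9) provide disjoint balls, with centres $z_i\in E$ and radii $\delta_i\le1/2$, that cover almost all of $E$ and satisfy $|\Psi(E(z_i,\delta_i))|\le\varepsilon\delta_i^n$. Hence $|\Psi(E)|\le C\varepsilon$. □

For random $B$, a direct count suffices. It follows the pattern of Bulinskaya's lemma for random fields; see [4].

**Lemma 3.6.** *Let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and define $E_j$ with $1/3<p\le1$. Consider the pairs $(B,b)$ such that*

$$b=Bz+tH(z),\qquad\operatorname{rank}[H(z),B+tA(z)]<n$$

*for some $t\ge0$ and some $z\in E_j$ with $H(z)\neq0$. These pairs form a null set.*

**Proof.** We may assume that $n\geq2$. By taking a countable union, we may also assume that $t$, $\|B\|$ and $1/\|H(z)\|$ are bounded. Cover the admissible points $(t,z)$ by $O(\delta^{-n-1})$ sets of diameter $\delta$. Fix one of these sets and an admissible point $(t_0,z_0)$ in it.

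If $(B,b)$ arises from this set, then by (3.3) the smallest singular value of $N_0=[H_0,B+t_0A_0]$ is $O(\delta^p)$. Let the rows of $R$ be an orthonormal basis of $H_0^\perp$. Since $\|H_0\|$ is bounded below, the smallest singular value of the $(n-1)\times n$ matrix $R(B+t_0A_0)$ is also $O(\delta^p)$. So one of its rows is within $O(\delta^p)$ of the span of the others, which has codimension at least two. Such matrices $B$ fill a set of measure $O(\delta^{2p})$.

For each such $B$, (3.2) gives

$$b=Bz_0+t_0H_0+N_0\begin{bmatrix}t-t_0\\ z-z_0\end{bmatrix}+O(\delta^{1+p}).$$

Hence $b$ lies in a box with $n-1$ sides of length $O(\delta)$ and one side of length $O(\delta^{1+p})$. The total measure is $O(\delta^{-n-1}\delta^{2p}\delta^{n+p})=O(\delta^{3p-1})$, which tends to zero with $\delta$. □

**Theorem 3.1.** *Let $H:\mathbb R^n\to\mathbb R^n$ be $p$-order semismooth.*

(i) *If $p\ge1/2$, then for every nonsingular $B$, the pair $(B,a)$ is regular for almost every $a$ with $H(a)\neq0$.*

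(ii) *If $p>1/3$, the same holds for almost every $B$.*

**Proof.** Lemma 3.3 deals with the zeros that have $z\in S$. At every other zero, $z$ lies in some $E_j$, $H(z)\ne0$, and regularity means that $[H(z),B+tA(z)]$ has rank $n$. In view of (2.3), part (i) follows from Lemma 3.5 applied to $B^{-1}H$. Part (ii) follows from Lemma 3.6 with $b=Ba$, and Fubini's theorem. □

For other homotopies, the decomposition of Lemma 3.2 gives the following result.

**Theorem 3.2.** *Let $G:\mathbb R^{n+1}\to\mathbb R^n$ be strongly semismooth. For almost every $b\in\mathbb R^n$, all matrices in $\partial_CG(w)$ have rank $n$ at every solution of $G(w)=b$.*

**Proof.** Define $S$, $\psi$ and $E_j$ for $G$, with $p=1$. The points of $S$ are handled by (3.1) and the area formula for $G\circ\psi:\mathbb R^n\to\mathbb R^n$, as in Lemma 3.3.

On $E_j$, the bounds (3.2) and (3.3) are the hypotheses of Whitney's extension theorem [19, Chapter VI]. That theorem gives a $C^{1,1}$ map with the same values and derivatives as $G$ on $E_j$. By Bates's theorem [6], the critical values of a $C^{1,1}$ map $\mathbb R^{n+1}\to\mathbb R^n$ form a null set. □

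## 4. Global convergence

In this section $H$ is semismooth, and we use two assumptions.

**Assumption 1.** $\rho(\lambda,z)\ne0$ for all $\lambda\in[0,1]$ and all $z$ on the boundary of $\Omega$.

**Assumption 2.** The pair $(B,a)$ is regular.

The first is the Leray–Schauder condition, and it involves no derivatives. The second is the conclusion of Theorem 3.1. We compare (2.2) with the differential inclusion

$$w'(s)\in\operatorname{conv}\{\tau(J):J\in\mathcal J(w(s))\}. \tag{4.1}$$

**Lemma 4.1.** *For each regular zero $\bar w$, there are an open neighbourhood $O$, a unit vector $\nu$ and a constant $c>0$ such that:*

(a) *the zeros of $\rho$ in $O$ form a Lipschitz curve parametrized by $\nu^{\mathrm T}w$;*

(b) *every $J\in\mathcal J(w)$ with $w\in O$ has rank $n$ and satisfies $\nu^{\mathrm T}\tau(J)\ge c$;*

(c) *$\rho$ is constant along every Lipschitz solution of (4.1) in $O$.*

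**Proof.** Let $\nu$ be a unit normal to the subspace $L$ of Definition 2.1. For $J$ of rank $n$, the linear form

$$x\mapsto\det B\cdot\det\begin{bmatrix}x^{\mathrm T}\\ J\end{bmatrix}$$

is a positive multiple of $x^{\mathrm T}\tau(J)$. Its value at $\nu$ depends only on $J|_L$. So this value is nonzero and is the same for all $J\in\mathcal J(\bar w)$. Orient $\nu$ to make it positive. Then (b) follows because $\mathcal J$ is locally bounded and has closed graph.

All generalized Jacobians of $w\mapsto(\nu^{\mathrm T}w,\rho(w))$ at $\bar w$ are nonsingular. By Clarke's inverse function theorem [11, Theorem 7.1.1], this map has a local Lipschitz inverse. This gives (a).

Let $M$ be the common restriction to $L$ of the matrices in $\mathcal J(\bar w)$. Shrink $O$ so that $\|M(J|_L)^{-1}-I\|\le\frac12$ for all $J\in\mathcal J(w)$ with $w\in O$. Consider a solution of (4.1) in $O$. By Lemma 3.1 and the product rule, at almost every time,

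$$Jw'=r:=(\rho\circ w)'\quad\text{for all }J\in\mathcal J(w).$$

Write $w'=\sum_i\theta_i\tau(J_i)$ as a convex combination, and put $\beta=\nu^{\mathrm T}w'$ and $\beta_i=\nu^{\mathrm T}\tau(J_i)$. The vector $w'-(\beta/\beta_i)\tau(J_i)$ lies in $L$, and $J_i$ maps it to $r$. So it equals $(J_i|_L)^{-1}r$.

The convex combination of these vectors with weights $\theta_i\beta_i/\beta$ is zero. Applying $M$ gives $\|r\|\le\frac12\|r\|$. Hence $r=0$, which proves (c). □

Let $\Gamma$ be the component of $Z=\rho^{-1}(0)\cap([0,1)\times\Omega)$ that contains $(0,a)$.

**Lemma 4.2.** *Under Assumptions 1 and 2, $\Gamma$ is a locally rectifiable half-open arc starting at $(0,a)$. Along it, $\lambda\to1$ and $H(z)\to0$.*

**Proof.** The only zero with $\lambda=0$ is $(0,a)$, and there we may take $\nu=(1,0)$ in Lemma 4.1. So $Z$ is a one-dimensional manifold with exactly one boundary point, and $\Gamma$ is homeomorphic to $[0,\infty)$. By Assumption 1, $\Gamma\cap\{\lambda\le\lambda_0\}$ is compact for every $\lambda_0<1$. Hence $\lambda\to1$ along $\Gamma$. Since $\Omega$ is bounded, (1.4) gives $H(z)\to0$. □

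**Lemma 4.3.** *Let Assumptions 1 and 2 hold, let $\bar w\in\Gamma$, and let $\Gamma_0$ be the subarc from $(0,a)$ to $\bar w$. There is a constant $C$ with the following property. For each $\varepsilon>0$ and all sufficiently small $\Delta$, every sequence (2.2) starting at $(0,a)$ comes within $\varepsilon$ of $\bar w$ in at most $C/\Delta$ steps. Until then, it stays within $\varepsilon$ of $\Gamma_0$ and every $J_i$ has rank $n$.*

**Proof.** Cover $\Gamma_0$ by finitely many neighbourhoods from Lemma 4.1, and let $c$ be the least of their constants. Put $C=1+\operatorname{length}(\Gamma_0)/c$. We may assume that these neighbourhoods cover the closed $\varepsilon$-neighbourhood of $\Gamma_0$.

Suppose that the assertion fails along a sequence $\Delta\to0$. Stop each failing sequence at the first $i$ for which $\operatorname{dist}(w_i,\Gamma_0)>\varepsilon$ or $i\Delta>C$. Interpolate linearly, placing $w_i$ at time $i\Delta$. The resulting paths are $2$-Lipschitz. A subsequence converges uniformly to a path $w$ on an interval $[0,s^*]$, and this path stays at distance at least $\varepsilon$ from $\bar w$.

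The right side of (4.1) is upper semicontinuous with compact convex values, and $\|d_i\|/\Delta\to0$ uniformly. By the convergence theorem for such inclusions [3, Chapter 1], the limit $w$ solves (4.1).

By Lemma 4.1, $w$ stays in $\rho^{-1}(0)$, is locally injective, and has speed at least $c$. It starts with $\lambda$ increasing, so it runs forward along $\Gamma$. Since it does not reach $\bar w$, we have $w(s^*)\in\Gamma_0$ and $s^*\le C-1$. This is incompatible with both stopping rules. □

**Theorem 4.1.** *Under Assumptions 1 and 2, Algorithm 2.1 finds each $z_{k+1}$ in finitely many steps. Either it stops at a solution, or $\|H(z_k)\|\to0$ and every accumulation point of the bounded sequence $\{z_k\}$ solves (1.3).*

*In particular, let $H$ be $p$-order semismooth. If $p\ge1/2$, this conclusion holds for every nonsingular $B$ and almost every $a$ satisfying Assumption 1. If $p>1/3$, it holds for almost every $B$ and almost every such $a$.*

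**Proof.** Let $H(z_k)\neq0$. By Lemma 4.2, there is a point $\bar w=(\bar\lambda,\bar z)\in\Gamma$ with $\|H(\bar z)\|<\alpha\|H(z_k)\|$. Then (2.1) holds in a neighbourhood of $\bar z$. For small $\Delta$ we have $C/\Delta\le\Delta^{-2}$, so Lemma 4.3 shows that Step 5 is reached after finitely many halvings of $\Delta$. Now (2.1) gives $\|H(z_k)\|\le\alpha^k\|H(a)\|$. The last assertions follow from Theorem 3.1. □

## 5. Superlinear convergence

Let $z^*$ be an accumulation point of $\{z_k\}$. We add the local hypothesis used in [20].

**Assumption 3.** The set $\partial_CH(z^*)$ contains no singular matrix.

**Theorem 5.1.** *Let $H$ be $p$-order semismooth and let Assumptions 1–3 hold. Then Steps 2–4 are executed only finitely many times, $z_k\to z^*$, and*

$$\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^{1+p}).$$

**Proof.** The argument is that of [16]. By Theorem 4.1 and Assumption 1, $H(z^*)=0$ and $z^*\in\Omega$. There is a constant $M$ such that $\|V^{-1}\|\le M$ for all $z$ near $z^*$ and all $V\in\partial_CH(z)$. By the $p$-order forms of (1.1) and (1.2),

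$$\|z-V^{-1}H(z)-z^*\|\le M\|H(z)-V(z-z^*)\|=O(\|z-z^*\|^{1+p}).$$

The same estimate gives $\|H(z)\|\ge\|z-z^*\|/(2M)$ near $z^*$. Since $H$ is locally Lipschitz, the residual at the Newton point is $o(\|H(z)\|)$.

So there is a ball about $z^*$ in which every Newton step satisfies (2.1) and at least halves the distance to $z^*$. Some $z_k$ lies in this ball, and from then on only Steps 1 and 5 are used. □

## 6. Sharpness of the orders

The counterexamples use a self-similar construction in the tradition of Whitney [21]. Here we need a single function that is tangent to every member of a family.

Let $Q=[-1,1]^2$, with points $\xi=(x,s)$. For $\mu\in(0,1)$, let $\Lambda_3$ be the set of $\ell\in C^2(Q)$ such that

$$|\ell(0)|,\ |\ell_x(0)|,\ |\ell_s(0)|\le\tfrac1{16},$$

and all second partial derivatives are at most $10^{-5}\mu$ in absolute value. Let $\Lambda_2$ consist of the affine members of $\Lambda_3$ that do not depend on $x$. Every $\ell\in\Lambda_3$ satisfies $|\ell|\le\frac14$ and $|\ell_x|<1$ on $Q$.

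**Lemma 6.1.** *Let $q\in\{2,3\}$ and $0<p<1/q$. There are $\mu\in(0,1)$ and $f\in C^{1,p}(\mathbb R^2)$, with $f(x,s)=x$ outside a compact subset of the interior of $Q$, such that the following holds. For every $\ell\in\Lambda_q$, the set $\{\xi\in Q:f(\xi)=\ell(\xi)\}$ has a connected subset that contains its unique point on the side $s=1$ and also a point $\xi^*$ with $\nabla f(\xi^*)=\nabla\ell(\xi^*)$.*

**Proof.** Let $r>0$ be small and put $\mu=r^p$. A net of mesh $10^{-5}\mu$ in the coefficients gives $N=O(\mu^{-q})$ affine functions $\ell_j\in\Lambda_q$ with this property: for every $\ell\in\Lambda_q$, there is a $j$ such that $m=(\ell-\ell_j)/\mu$ satisfies

$$|m|,\ |m_x|,\ |m_s|\le10^{-4}\quad\text{on }Q. \tag{6.1}$$

Since $Nr=O(r^{1-qp})$, for small $r$ we can choose disjoint closed intervals $I_1,\dots,I_N\subset(-\frac12,\frac12)$ of length $256r$.

*Construction of $f$.* Take smooth cutoff functions $\chi,\chi_1,\dots,\chi_N$ with values in $[0,1]$ and supports in $(-1,1)$. Let $\chi=1$ on $[-\frac12,\frac12]$, let $\chi_j=1$ on $I_j$, and let the $\chi_j$ have disjoint supports. Put

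$$u_0(x,s)=\sum_j\chi_j(s)\chi(x)\big(\ell_j(x,s)+\mu x-x\big).$$

In each band $[-\frac12,\frac12]\times I_j$, place closed squares of half-side $r$ with centres

$$\Big(\frac{kr}{16},\ \min I_j+\big(4(k\bmod64)+2\big)r\Big),\qquad k\in\mathbb Z,\quad\frac{|k|r}{16}\le\frac14.$$

These squares are disjoint. They form 64 rows in each band, and consecutive centres in a row are $4r$ apart. Denote all the centres by $\xi_i=(x_i,s_i)$, and define

$$u_{k+1}(\xi)=r\mu\sum_iu_k\Big(\frac{\xi-\xi_i}{r}\Big),\qquad u=\sum_{k\ge0}u_k,\qquad f=x+u.$$

We have $|u_0|\le\frac54$, so $|u|\le2$ for small $r$. Moreover, $\|\nabla u_k\|\le Cr^{kp}$ and $\|\nabla^2u_k\|\le Cr^{k(p-1)}$. Splitting the series for $\nabla u(\xi)-\nabla u(\xi')$ where $r^k$ is comparable to $\|\xi-\xi'\|$ shows that $f\in C^{1,p}$.

*Selection of a square.* Let $\ell\in\Lambda_q$, and take $j$ and $m$ as in (6.1). On the $j$th band,

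$$f-\ell=\mu\Big(x-m+r\sum_iu\Big(\frac{\xi-\xi_i}r\Big)\Big). \tag{6.2}$$

Fix $\bar s\in I_j$. There is an $\bar x$ with $\bar x=m(\bar x,\bar s)$, and $|\bar x|\le10^{-4}$. Choose a centre $\xi_i$ in the band with $|x_i-\bar x|\le r/32$. By (6.1),

$$|x_i-m(\xi_i)|\le r/32+257\cdot10^{-4}\,r\le r/16.$$

For $\xi'\in Q$, (6.2) becomes

$$(f-\ell)(\xi_i+r\xi')=r\mu\,(f-\tilde\ell)(\xi'),\qquad\tilde\ell(\xi')=\frac{m(\xi_i+r\xi')-x_i}{r}. \tag{6.3}$$

The last estimate, (6.1) and $r\le\mu$ show that $\tilde\ell\in\Lambda_q$.

We next show that all zeros of $f-\ell$ in $Q$ with $|s-s_i|\le r$ lie in the selected square.

- If $|x|\ge\frac12$, then $f-\ell=(1-\chi)(x-\ell)+\chi\mu(x-m)$, which has the sign of $x$.
- If $|x|\le\frac12$ and $|x-x_i|\ge r$, then $|x-m|\ge0.9|x-x_i|$. This is positive, and on the other squares of the row it exceeds $2r$. So (6.2) does not vanish.

*Iteration.* Repeating the selection with $\tilde\ell$, we obtain nested squares that shrink to a point $\xi^*=(x^*,s^*)$. By (6.3), on the $k$th square we have $f-\ell=O((r\mu)^k)$ and $\nabla(f-\ell)=O(\mu^k)$. So both vanish at $\xi^*$. Also, $\xi^*$ is the only zero of $f-\ell$ in $Q$ on the line $s=s^*$.

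Finally, $f-\ell$ is negative on the left side of $Q$ and positive on the right side. Its zero set therefore contains a continuum joining the bottom side to the top side. This continuum meets the line $s=s^*$, so it contains $\xi^*$. On the top side, $f-\ell=x-\ell$ is strictly increasing in $x$, so it has only one zero there. □

For a map $G$ with a unique zero $a_G$ in $\Omega$, consider the zeros of $\lambda H+(1-\lambda)G$ in $[0,1)\times\Omega$. We say that $G$ *fails for $H$* if the component containing $(0,a_G)$ has a point where the Jacobian of this homotopy has rank less than $n$.

**Theorem 6.1.** *Let $n\ge2$ and $0<p<1/2$. There are a ball $\Omega$ and a map $H\in C^{1,p}(\mathbb R^n,\mathbb R^n)$, equal to the identity outside a compact subset of $\Omega$, with the following properties.*

(i) *The map $G(z)=z-a$ fails for $H$ for all $a$ in a nonempty open set on which $H\ne0$.*

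(ii) *If $p<1/3$, then all maps $G$ in some $C^2(\overline\Omega)$-neighbourhood of one of these maps fail for $H$.*

**Proof.** Take $f$ from Lemma 6.1, with $q=3$ if $p<1/3$ and $q=2$ otherwise. For small $\eta\in(0,1)$, the map

$$\Theta(x,s)=\big(x-3,\ \eta f(x,s)+s(x-3)\big)$$

is a diffeomorphism of $\{x<3\}$ onto the half-plane $\{X<0\}$. Both $\Theta$ and its inverse are locally $C^{1,p}$. The function $F=f\circ\Theta^{-1}$ equals $X+3$ outside $\Theta(Q)$, and we extend it to the plane by that formula. Write $z=(X,Y,z'')$ with $z''\in\mathbb R^{n-2}$, and put

$$H^0(z)=(-X,\ \eta F(X,Y)-Y,\ z'').$$

As before, we use $t=\lambda/(1-\lambda)$. Introduce an extra scalar variable $v$, and consider the system

$$G(X,Y,z'')+t(-X,\ \eta v-Y,\ z'')=0,\qquad X=x-3,\quad Y=\eta v+sX. \tag{6.4}$$

With $v=f(x,s)$, this is the equation $G+tH^0=0$ in the coordinates $(t,x,s,z'')$.

Let $G(z)=z-a$, where $a=(a_1,a_2,a'')$ satisfies $-\eta/16<a_1<0$ and $|a_2|<\eta/16$. Then $H^0(a)\neq0$. For $X\le a_1$, system (6.4) has the solution

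$$t=1-\frac{a_1}X\in[0,1),\qquad v=\ell(s):=\frac{a_2-a_1s}{\eta},\qquad z''=\frac{a''}{1+t}. \tag{6.5}$$

Here $\ell\in\Lambda_2$. Each point $(x,s)$ with $X\le a_1$ and $f=\ell$ thus lifts continuously to a zero of $G+tH^0$.

The segment $\{x=\ell(s),\ s\ge1,\ x\le3+a_1\}$ lifts to an arc. This arc joins the starting point $(0,a)$ to the zero lying over the top side of $Q$. By Lemma 6.1, the lift of $\xi^*$ belongs to the same component.

At that lift, the left side of (6.4) has the same derivative whether we substitute $v=f$ or $v=\ell$. After the substitution $v=\ell$, it vanishes on a two-dimensional surface parametrized by $(x,s)$. So the derivative has a kernel of dimension at least two, and its rank is less than $n$.

Restrict $a$ to a small ball whose closure satisfies the inequalities above. All the lifted sets then lie in a fixed bounded region. Use a smooth cutoff to make $H$ equal to $H^0$ near that region and to the identity far away, and let $\Omega$ be a sufficiently large ball about the origin. This proves (i).

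For (ii), fix one such $a$. The Jacobian of (6.4) with respect to $(t,v,z'')$ is block triangular, with diagonal blocks $-X$, $\eta$ and $(1+t)I$. Let $G$ be $C^2$-close to $z-a$. By the implicit function theorem, (6.4) has a solution $(t_G,\ell_G,z_G'')$ on $Q$ that is $C^2$-close to (6.5). In particular, $\ell_G\in\Lambda_3$.

The connecting arc is a compact arc of regular zeros, and $H$ is affine near it. It is transversal to $\{t=0\}$ and to $\{s=1\}$ at its ends. So it persists under the perturbation, and the preceding argument applies with $\ell_G$ in place of $\ell$. □

Every $C^{1,p}$ map is $p$-order semismooth, and the neighbourhood in (ii) contains all maps $B(z-a')$ with $(B,a')$ near $(I,a)$. So neither exponent in Theorem 3.1 can be lowered. We do not know whether part (ii) of that theorem holds at $p=1/3$.

We close with three remarks on the hypotheses.

First, Assumption 1 often holds automatically. For a variational inequality with map $F$ on a bounded box $D$, take $H(z)=z-\Pi_D(z-F(z))$, where $\Pi_D$ is the projection, and take $B=I$. Every zero of $\rho$ with $\lambda\in[0,1]$ has $z\in\operatorname{conv}(D\cup\{a\})$, so any open ball containing $D$ can serve as $\Omega$. If $F$ is $\frac12$-order semismooth, then so is $H$, by the composition rule in [12]. Theorem 4.1 then applies without the $P_0$ property that is usually imposed to make the smoothing Jacobians nonsingular.

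Second, regularity carries over to smoothing functions. Suppose that $H^\varepsilon\to H$ uniformly, and that $\operatorname{dist}(\nabla H^\varepsilon(z'),\partial_CH(z))\to0$ as $\varepsilon\to0$ and $z'\to z$. Under Assumption 2, the Jacobians of the smoothed homotopies then have full rank near each compact subarc of $\Gamma$, uniformly for all small $\varepsilon$. This follows by compactness.

Third, Assumption 1 is an alternative to the global hypotheses of [20] and does not follow from them. Like the global theorem in that paper, Theorem 4.1 gives no bound on the total number of steps.
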